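\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE\bf A short convergence proof for one-dimensional\\
guided formations with coarse information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vehicles on a line can be guided to prescribed spacings by commands
that consist only of signs. De Persis, Liu and Cao proposed such a
control law and proved that, under certain inequalities on the gains,
every Krasowskii solution for the relative positions converges to the
set of equilibria. Their proof uses a quartic Lyapunov function and the
invariance principle for differential inclusions. This paper gives an
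elementary proof that treats one inter-agent distance at a time and
integrates a single scalar inequality. The proof applies whenever the
gains make the equations strictly diagonally dominant, which the
original inequalities imply, and it shows that every solution comes to
rest in finite time. If in addition no two adjacent agents coincide
initially, the desired distances are attained within an explicit time.
\end{abstract}

\section{Introduction}\label{se:intro}

A roadside station that guides a platoon of vehicles can afford to send
only a few bits to each of them. This is one reason for the interest in
coordination with quantized signals \cite{DiJo10}, and in particular
with signs alone. Sign feedback achieves consensus in finite time
\cite{Co06}. It has also been applied to position-based formations of
passive agents \cite{JaPe13}, and to rigid formations in two and three
dimensions, for which local finite-time convergence is proved in
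\cite{SuMaAnCa18}. These three works rely on non-smooth Lyapunov
analysis.

For agents on a line with distance constraints, De Persis, Liu and Cao
\cite{PeLiCa10} obtained a global result. Their Theorem~1 states that,
for suitably ordered gains, all Krasowskii solutions converge to the
set of equilibria. The proof estimates the derivative of a quartic
Lyapunov function, first away from the discontinuities and then, in a
set-valued sense, on them. It then places the solution in a compact
invariant set and invokes the LaSalle principle for differential
inclusions \cite{BaCe99}. Finite-time convergence is shown separately,
for three agents with unit gains, by following the trajectories through
the regions of the phase plane.

The proof given here differs in that the distance errors are never
added together. Under the gain conditions, each non-zero distance moves
towards its desired value at a guaranteed speed, whatever the other
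distances do. The fundamental theorem of calculus then takes the place
of the Lyapunov function and the invariance principle. The same
argument gives finite-time convergence for any number of agents, and
needs only the weaker gain conditions under which \cite{PeLiCa10}
identifies the equilibria.

The ingredients are known. The speed estimate, which we prove afresh
as Lemma~\ref{le:speed}, occurs inside the proofs of Lemma~1 and
Theorem~1 of \cite{PeLiCa10}. Integrating such an estimate is the
classical reaching argument of sliding mode control, where diagonal
dominance is a standard way to treat several switching surfaces
separately \cite{Ut92}. Our contribution is the observation that this
argument alone proves the global theorem, including for solutions in
which agents coincide.

Section~\ref{se:formulation} recalls the model, and
section~\ref{se:analysis} contains the proofs. In
section~\ref{se:example} the estimates are applied to a six-agent
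formation. Section~\ref{se:conclusion} comments on the scope of the
argument.

\section{Problem formulation}\label{se:formulation}

Consider $n$ agents with positions $x_1,\ldots,x_n\in\R$. For
$i=1,\ldots,n-1$, let $z_i=x_i-x_{i+1}$, let $d_i>0$ be the desired
value of $|z_i|$, let $k_i>0$ be a gain, and put
\[
s_i(z)=\sgn(z_i)\,\sgn(|z_i|-d_i),
\]
where $\sgn(r)=1$ for $r\ge0$ and $\sgn(r)=-1$ for $r<0$. With the
convention $s_0=s_n=k_n=0$, the control law of \cite{PeLiCa10} is
$\dot x_i=s_{i-1}-k_is_i$, $i=1,\ldots,n$. The relative positions then
obey
\begin{equation}\label{eq:z}
\dot z_i=f_i(z):=s_{i-1}(z)-(k_i+1)s_i(z)+k_{i+1}s_{i+1}(z),
\qquad i=1,\ldots,n-1.
\end{equation}
A Krasowskii solution of \eqref{eq:z} is a locally absolutely
continuous function $z(t)$ such that $\dot z\in\K(f(z))$ almost
everywhere, where
\[
\K(f(z))=\bigcap_{\delta>0}\overline{\rm co}\,f(B(z,\delta)).
\]
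Here $\overline{\rm co}$ is the closed convex hull and $B(z,\delta)$ is
the ball of radius $\delta$ about $z$. Since $f$ is bounded, solutions
cannot escape in finite time, and we take them to be defined on
$[0,\infty)$. A point $z$ is an equilibrium if
$\mathbf 0\in\K(f(z))$.

Let $c_i$ be the margin by which $k_i+1$ exceeds the sum of the
coefficients of the neighboring signs present in $f_i$. For $n\ge3$,
\[
c_1=k_1+1-k_2,\qquad c_i=k_i-k_{i+1}\quad(2\le i\le n-2),\qquad
c_{n-1}=k_{n-1},
\]
and for $n=2$ the only margin is $c_1=k_1+1$. Theorem~1 of
\cite{PeLiCa10} assumes
\begin{equation}\label{eq:gains}
k_1\ge k_2,\qquad k_i\ge k_{i+1}+1\quad(2\le i\le n-2),\qquad
k_{n-1}\ge1,
\end{equation}
which gives $c_i\ge1$ for all $i$. We shall need only strict diagonal
dominance:
\begin{equation}\label{eq:dom}
c_i>0,\qquad i=1,\ldots,n-1.
\end{equation}

\section{Convergence analysis}\label{se:analysis}

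We first identify the equilibria by means of one inequality. We then
integrate that inequality to prove convergence, and finally read off
which equilibrium is reached.

\subsection{Equilibria of the system}

The following is Proposition~1 of \cite{PeLiCa10}. We include a short
proof so that nothing from that paper is assumed.

\begin{proposition}\label{pr:eq}
If \eqref{eq:dom} holds, the set of equilibria of \eqref{eq:z} is
\[
\E=\prod_{i=1}^{n-1}\{-d_i,0,d_i\}.
\]
\end{proposition}

Both this proposition and the convergence theorem come from the next
lemma.

\begin{lemma}\label{le:speed}
If $z_i\notin\{-d_i,0,d_i\}$, then $s_i(z)\,v_i\le-c_i$ for every
$v\in\K(f(z))$.
\end{lemma}

\begin{proof}
The function $s_i$ is constant on some ball $B$ about $z$. For
$y\in B$, equation \eqref{eq:z}, together with $s_i^2=1$ and
$|s_{i\pm1}|\le1$, gives
\[
s_i(z)f_i(y)=s_i(y)f_i(y)\le-c_i.
\]
Thus $f(B)$ lies in the closed half-space $\{v:s_i(z)v_i\le-c_i\}$, and
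so does its closed convex hull.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:eq}]
If $z\notin\E$, Lemma~\ref{le:speed} shows that
$\mathbf 0\notin\K(f(z))$. If $z\in\E$ and
$0<\varepsilon<\min_id_i$, each $s_i$ takes opposite values at the two
points $z\pm\varepsilon(1,\ldots,1)$, and hence so does $f$. The
midpoint of these two values of $f$ is $\mathbf 0$, and $\varepsilon$
is arbitrarily small, so $\mathbf 0\in\K(f(z))$.
\end{proof}

\subsection{Componentwise analysis}

Along a solution, write $e_i(t)=\bigl||z_i(t)|-d_i\bigr|$ for the error
in the $i$th distance. The main result contains Theorem~1 of
\cite{PeLiCa10}.

\begin{theorem}\label{th:main}
Suppose that the gains satisfy \eqref{eq:gains}, or merely
\eqref{eq:dom}. Then every Krasowskii solution of \eqref{eq:z} is,
after a finite time, constant and equal to a point of $\E$. Moreover,
if $z_i(t_0)\ne0$, then for all $t\ge t_0$
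\begin{equation}\label{eq:rate}
z_i(t)\ne0\qquad\text{and}\qquad
e_i(t)\le\max\{0,\;e_i(t_0)-c_i(t-t_0)\}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $i$. On a time interval $(a,b)$ in which $z_i$ avoids
$\{-d_i,0,d_i\}$, the signs of $z_i$ and $|z_i|-d_i$ are constant, so
$\dot e_i=s_i\dot z_i\le-c_i$ almost everywhere by
Lemma~\ref{le:speed}. Integration gives
\begin{equation}\label{eq:drop}
e_i(b)\le e_i(a)-c_i(b-a).
\end{equation}

Let $z_i(t_0)\ne0$, and suppose that $z_i$ has a first zero $b>t_0$.
For $a<b$ close to $b$ we have $0<|z_i|<d_i$ on $[a,b)$. Then
$e_i(a)<d_i=e_i(b)$, contrary to \eqref{eq:drop}. So $z_i$ does not
vanish after $t_0$.

Now let $t>t_0$ with $e_i(t)>0$. The error $e_i$ has no zero in
$[t_0,t]$, for if $a$ were the last one, \eqref{eq:drop} on $(a,t)$
would give $e_i(t)<0$. Hence \eqref{eq:drop} applies to $(t_0,t)$,
which proves \eqref{eq:rate}.

Each $z_i$ is therefore either identically zero or, by
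\eqref{eq:rate} and continuity, eventually constant with value $d_i$ or
$-d_i$. As there are finitely many indices $i$, the theorem follows.
\end{proof}

At some points of $\E$ two adjacent agents occupy the same position.
We show next that these points can be reached only from initial
conditions with the same defect.

\subsection{Final shape and settling time}

\begin{theorem}\label{th:time}
Assume \eqref{eq:dom}, and let $z$ be a Krasowskii solution of
\eqref{eq:z} with final value $z^*$. Then $z_i^*=\sgn(z_i(0))\,d_i$
whenever $z_i(0)\ne0$. If $z_i(0)\ne0$ for all $i$, then $z(t)=z^*$ for
all
\[
t\ge T:=\max_{1\le i\le n-1}\frac{e_i(0)}{c_i}.
\]
\end{theorem}

\begin{proof}
Apply \eqref{eq:rate} with $t_0=0$. If $z_i(0)\ne0$, then $z_i$ keeps
its sign, and $|z_i(t)|=d_i$ for $t\ge e_i(0)/c_i$.
\end{proof}

We add three remarks, all under \eqref{eq:dom}.

\begin{itemize}
\item The bound $T$ is attained for suitable initial conditions. Where
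$s_1=\cdots=s_{n-1}=1$ we have $f_i=-c_i$. So for any $\tau>0$ the
functions $z_i(t)=d_i+c_i\max\{\tau-t,0\}$ form a solution, which comes
to rest exactly at $T=\tau$.

\item The restriction on $z(0)$ in the time bound cannot be dropped.
Where $s_1=\cdots=s_{n-1}=-1$ we have $f_i=c_i$. So a solution may wait
at the origin until an arbitrary time $\tau$ and then leave along
$z_i(t)=c_i(t-\tau)$.

\item For $n=3$ and $k_1=k_2=1$ we have $c_1=c_2=1$, and we recover the
phase-plane analysis of \cite[Theorem~2]{PeLiCa10}: convergence takes
finite time, and a solution that ends on a coordinate axis starts on
that axis. The origin must be counted among the possible starting
points here, as it is in the proof of that theorem, though not in its
statement.
\end{itemize}

\section{An example}\label{se:example}

The formation simulated in \cite{PeLiCa10} has six agents, desired
distances $d_i=1$, gains $(6,5,4,3,2)$ and initial positions
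$(0,\frac12,1,2,4,5)$. For these data
\[
z(0)=-(\tfrac12,\tfrac12,1,2,1),\qquad
e(0)=(\tfrac12,\tfrac12,0,1,0),\qquad
c=(2,1,1,1,2).
\]
By \eqref{eq:rate}, along every Krasowskii solution the agents keep
their order, and the third and fifth distances never change. The first,
second and fourth distances are correct no later than $t=\frac14$,
$t=\frac12$ and $t=1$, respectively. In particular,
$z(t)=-(1,1,1,1,1)$ for all $t\ge1$.

\section{Concluding remarks}\label{se:conclusion}

We have derived the convergence theorem of \cite{PeLiCa10}, in a
finite-time form, from one inequality for each inter-agent distance.
Sliding motions never have to be computed, because
Lemma~\ref{le:speed} holds whether or not the other coordinates lie on
their switching surfaces.

The argument does depend on strict diagonal dominance. It does not
settle convergence for gains that violate \eqref{eq:dom}, such as equal
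gains for four or more agents. Those gains also lie outside the
hypotheses of \cite{PeLiCa10}.

\end{document}
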